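\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Superlinear Multiplicity of Equilibria in the Heterogeneous Ising Game on Annealed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of equilibria of the noisy binary choice (Ising) game on a random graph with $n$ distinct degrees is studied in the annealed approximation. For Gaussian and Cauchy noise this number is at most $2n+1$, even if the bias and the noise scale of an agent depend on its degree. It is shown that for Gumbel noise, which gives logit choice and the Ising model, no linear bound holds. If either the bias or the noise scale may depend on the degree, then for all large $n$ there are games with at least $c\,n\log n$ stable equilibria, where $c>0$ is an absolute constant. In the dynamic game each of them survives for a time exponential in the number of agents. It follows that a mixture of $n$ logistic densities on the line can have $\Omega(n\log n)$ modes. For a common bias and a common noise scale it is shown that every odd number of equilibria up to $2n+1$ occurs for Gumbel, Gaussian and Student noise. The Gumbel case proves a conjecture of Bovier, den Hollander and Marello.
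\end{abstract}

\newpage

\section{Introduction}

Multiplicity of equilibria is one of the main predictions of models with social interactions. It allows identical populations to behave differently and makes their response to external influence depend on history. For identical agents making a binary choice with logistic noise on a complete graph there are at most three equilibria \cite{BD}. When there are three, two of them are stable and form the branches of a hysteresis loop.

Leonidov, Savvateev and Semenov \cite{LSS} analysed this game for general noise on random graphs in the annealed approximation. They reduced the equilibrium conditions to one scalar equation and related the dynamical stability of a solution to the sign of its elasticity. In their description Gumbel, Gaussian and Student noise lead to the same pattern of equilibria with different critical couplings. They state that this three-branch pattern persists for degree distributions with a finite second moment. They also point out that in a game, unlike in a magnet, the noise scale may differ between agents. This raises the question of how far the three-branch description extends, and whether the form of the noise affects the answer.

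The closest earlier work is that of Bovier, den Hollander and Marello \cite{BHM}. They studied the Ising model with couplings of product form, whose mean field equation is that of \cite{LSS} for Gumbel noise. For $n$ classes of spins in a common field, their Lemma~3.1 states that there are at most $2n+1$ solutions. They gave numerical examples for small $n$ and conjectured that every odd number up to $2n+1$ occurs for every $n$. Three stable states in a related model with two degrees were found in \cite{CSS}. In statistics, a mixture of $n$ Gaussian densities on the line is known to have at most $n$ modes, whatever the variances \cite{CW}; see \cite{KMV} for the corresponding bound on zeros. All these results suggest that each class of agents contributes at most one stable and one unstable equilibrium.

In the present paper we test this rule in three settings.

First, we show that in the model of \cite{LSS}, with a common bias and a common noise scale, every odd number of equilibria up to $2n+1$ occurs for each of the three families of noise. This proves the conjecture of \cite{BHM} and shows that the three-branch description already fails for two degrees.

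Second, we let the bias and the noise scale depend on the degree. For Gaussian and Cauchy noise the maximum remains $2n+1$. This is a short consequence of known bounds on zeros.

Third, we prove our main result, that the rule is false for Gumbel noise. If either the bias or the noise scale may depend on the degree, then $n$ classes can support $\Omega(n\log n)$ stable equilibria. We know of no earlier example with more than $2n+1$ equilibria for this noise. The construction uses the fact that the tail of the logistic function contains all integer multiples of its leading decay rate. An oscillation produced by a group of classes is therefore repeated in many places at no extra cost.

The paper is organised as follows. Section \ref{s:game} describes the game. In Section \ref{s:static} we count static equilibria, for a common bias and noise scale in subsection \ref{ss:common}, for Gaussian and Cauchy noise in subsection \ref{ss:gauss} and for Gumbel noise in subsection \ref{ss:gumbel}. Section \ref{s:dyn} treats the dynamic game, and Section \ref{s:concl} lists the conclusions.

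\section{Ising game on annealed graphs}\label{s:game}

The game is played by $N$ agents with strategies $s_i=\pm1$. The agents form $n$ classes with distinct positive integer degrees $k_1,\dots,k_n$ and population shares $\pi_1,\dots,\pi_n>0$. In the annealed approximation two agents of degrees $k$ and $k'$ are linked with weight $kk'/(N\langle k\rangle)$, where $\langle k\rangle=\sum_j\pi_jk_j$. Let $m_j$ be the average choice in class $j$ and put
\begin{equation}
\rho_j=\frac{k_j\pi_j}{\langle k\rangle},\qquad m=\sum_{j=1}^n\rho_jm_j .
\end{equation}
Every positive probability vector $\rho$ is obtained by taking $\pi_j\propto\rho_j/k_j$.

An agent of class $j$ who chooses $s$ receives the expected utility
\begin{equation}
(H_j+Jk_jm)\,s+\epsilon_s/\beta_j .
\end{equation}
Here $J>0$ is the coupling, $H_j$ is the bias, $\beta_j>0$ sets the noise scale, and the shocks $\epsilon_{\pm1}$ are independent with a fixed continuous distribution. Let $F$ be the distribution function of their difference and put $T(y)=2F(2y)-1$. The function $T$ is odd and nondecreasing, and the average choice of the agent is $T(\beta_j(H_j+Jk_jm))$. Static (quantal response) equilibria are therefore in one-to-one correspondence with the zeros of
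\begin{equation}\label{W}
W(m)=\sum_{j=1}^n\rho_j\,T\big(\beta_j(H_j+Jk_jm)\big)-m .
\end{equation}
For $H_j=H$ and $\beta_j=\beta$ this is the equation of \cite{LSS}. The reduced Ising game is obtained by replacing $Jk_j$ with $J$.

We call an equilibrium \emph{stable} if $W'(m)<0$. When $T'>0$, this is equivalent to a finite positive elasticity of $m$ with respect to a common shift of the biases.

For Gumbel noise $T(y)=\tanh y$. For Gaussian and Cauchy noise $T'$ is a multiple of a Gaussian and of a Cauchy density respectively. We call the noise \emph{regular} if $T'$ is continuous and positive and $yT'(y)\to0$ as $y\to\infty$. The last property holds whenever $T'$ decreases on $(0,\infty)$. Gumbel, Gaussian and Student noise are all regular.

\section{Static equilibria}\label{s:static}

We say that a function has $K$ \emph{sign changes} on a set if it takes nonzero values of alternating signs at $K+1$ increasing points of this set. Sign changes on disjoint intervals add up. They survive sufficiently small changes of the values at these points.

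\subsection{Static equilibria: common bias and noise scale}\label{ss:common}

The first result uses the limit of vanishing noise, in which the response becomes a staircase. The same limit was used for two degrees in \cite{CSS}.

\begin{proposition}\label{p:common}
Let the noise be regular. For any degrees $k_1>\dots>k_n$ and any $p\in\{0,\dots,n\}$ there are positive shares $\pi_j$ and common parameters $H,J,\beta>0$ for which the game has exactly $2p+1$ equilibria. Exactly $p+1$ of them are stable.
\end{proposition}

\begin{proof}
Put $x=-m$ and $x_j=H/(Jk_j)$, with $x_0=0$ and $x_{n+1}=\infty$. The equilibrium equation reads
\begin{equation}\label{stair}
x=\sum_j\rho_jT\big(\beta Jk_j(x-x_j)\big).
\end{equation}
Choose $H/J$ so that $x_p<1<x_{p+1}$. Choose $-1=S_0<S_1<\dots<S_n=1$ with $x_j<S_j<x_{j+1}$ for $1\le j\le p$, and let $\rho_j=(S_j-S_{j-1})/2$.

As $\beta\to\infty$, the right-hand side of \eqref{stair} tends to a staircase that jumps from $S_{j-1}$ to $S_j$ at $x_j$. This staircase, with its vertical segments, meets the diagonal exactly at $S_0,\dots,S_p$ and $x_1,\dots,x_p$, and it crosses the diagonal at each of these points. For large $\beta$ there is thus a solution near each of them and none elsewhere.

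Near $S_j$ the derivative of the right-hand side tends to zero uniformly, since $yT'(y)\to0$. The solution there is unique and stable. At a solution near $x_j$ the inequalities $S_{j-1}<x_j<S_j$ keep the value of $T$ in the $j$-th term away from $\pm1$. Its argument stays bounded, so the derivative of the right-hand side tends to infinity. All crossings near $x_j$ are thus simple and have the same direction. Hence there is only one, and it is unstable.
\end{proof}

For $T=\tanh$ this is the statement conjectured after Lemma~3.1 in \cite{BHM}.

Let us note that an upper bound must use some property of the noise. For shocks uniform on $[0,2]$ one has $T(y)=2y-y|y|$ on $[-1,1]$. Take the degrees $1,2,3$ with $\rho=(4,1,8)/13$, $\beta H=2$ and $\beta J=13/4$. For $1\le u\le3/2$,
\[
4T(2-u)+T(2-2u)+8T(2-3u)=-4u ,
\]
so that every $m\in[-6/13,-4/13]$ is an equilibrium.

\subsection{Static equilibria: Gaussian and Cauchy noise}\label{ss:gauss}

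We use the following result of \cite{KMV}: a nonzero linear combination of $\ell$ Gaussian densities with distinct variances has at most $2(\ell-1)$ real zeros.

\begin{proposition}\label{p:gauss}
For Gaussian or Cauchy noise and arbitrary $H_j$ and $\beta_j$, the game has at most $2n+1$ equilibria.
\end{proposition}

\begin{proof}
The function $W$ is analytic and nonconstant. If it had $2n+2$ zeros, then $W'$ would have $2n+1$ sign changes. For Cauchy noise this is impossible, since $W'$ is a rational function whose numerator has degree at most $2n$. For Gaussian noise, replace the constant term of $W'$ by a multiple of a very wide Gaussian density, and perturb the variances to make them distinct. The sign changes survive. We obtain a combination of $n+1$ Gaussian densities with $2n+1$ zeros, a contradiction.
\end{proof}

By Proposition \ref{p:common} this bound is attained.

\subsection{Static equilibria: Gumbel noise}\label{ss:gumbel}

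\begin{theorem}\label{t:main}
Let the noise be Gumbel. For every sufficiently large $n$ there is a game with $n$ degree classes and at least
\[
\frac{n\log n}{40000}
\]
stable equilibria. The game can be chosen in either of two forms:
\begin{itemize}
\item[(a)] with any prescribed common bias $H>0$ and with noise scales $\beta_j$ depending on the class;
\item[(b)] with any prescribed common noise scale $\beta$ and with positive biases $H_j$ depending on the class.
\end{itemize}
\end{theorem}

We work with the logistic function $\sigma(z)=1/(1+e^{-z})$. It satisfies $\tanh z=2\sigma(2z)-1$ and
\begin{equation}\label{series}
\sigma(-x)=\sum_{l\ge1}(-1)^{l-1}e^{-lx}\qquad(\operatorname{Re}x>0).
\end{equation}
A \emph{positive sum} is a finite sum of terms $w\,\sigma(b(t-z))$ with $w,b>0$ and real $z$. Our aim is a positive sum that crosses a straight line many times.

The proof has four steps.
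\begin{itemize}
\item We construct a sum of $O(M)$ exponentials that oscillates rapidly near one point and is small elsewhere (Lemma \ref{l:packet}).
\item We replace the exponentials by logistic functions. By \eqref{series} the oscillation is repeated near the points $1/l$, which gives $\Omega(M\log M)$ sign changes (Lemma \ref{l:copies}). At this stage the coefficients have both signs, so they cannot be population shares.
\item We recover the same sign changes from a positive sum by subtracting its Taylor polynomial of high degree at a distant point (Lemma \ref{l:filter}).
\item We produce this polynomial with auxiliary classes (Lemma \ref{l:jet}). There are many of them, but they serve any number of rescaled copies of the positive sum at once.
\end{itemize}

Let $M$ be a sufficiently large integer and put
\begin{equation}
d=21M,\quad A=M^4,\quad \Lambda=20MA,\quad \lambda_a=\frac{\Lambda}{a}\quad(a=A,A+1,\dots,A+d).
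\end{equation}
Sums over $a$ run over this range. We have $a\le2A$ and $10M\le\lambda_a\le20M$. The rates $\lambda_a$ are close to each other, and $\Lambda$ is an integer multiple of each of them.

Let $C_M$ be the Chebyshev polynomial, $C_M(\cos\theta)=\cos M\theta$, and let $\varphi(x)=x-1-\log x$. We shall use the elementary bounds
\begin{equation}\label{phi}
\begin{aligned}
\varphi(x)&\le(x-1)^2 &&\text{for } |x-1|\le1/10,\\
\varphi(x)&\ge(x-1)^2/4 &&\text{for } 0<x\le2,\\
\varphi(x)&\ge 3x/20 &&\text{for } x\ge2 .
\end{aligned}
\end{equation}
The first two follow from $\varphi'(x)=(x-1)/x$. The third holds at $x=2$, and $\varphi(x)/x$ increases for $x>1$.

\begin{lemma}\label{l:packet}
There are nonzero coefficients $c_a$, with signs alternating in $a$ and with $\sum_a|c_a|\le e^{O(M\log M)}$, such that $q(x)=\sum_ac_ae^{-\lambda_ax}$ satisfies
\begin{align}
\big|e^{20M\varphi(x)}q(x)-C_M(x-1)\big|&\le\tfrac14 &&(0<x\le2),\label{q1}\\
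|q(x)|&\le e^{-Mx} &&(x>2).\label{q2}
\end{align}
\end{lemma}

\begin{proof}
Put $\varepsilon_a=20M-\lambda_a=20M(a-A)/a$. These numbers are nonnegative and increasing, with consecutive gaps at least $1/A$. Their sum is $O(M^3/A)$, so it is at most $1/10$.

Consider the polynomial
\[
P(x)=x^{20M}C_M(x-1)=\sum_{i=0}^dp_ix^i .
\]
For $x\ge0$ we have $|P(x)|\le\omega(x)$, where $\omega(x)=x^{20M}$ on $[0,2]$ and $\omega(x)=x^{20M}e^{Mx}$ for $x>2$. Indeed, $0\le C_M(x-1)\le(2x)^M\le e^{Mx}$ for $x>2$.

Let $\mathcal I$ denote integration from $0$, and define
\[
u=\sum_{i\ge0}h_i\,\mathcal I^iP,\qquad\text{where}\quad \sum_{i\ge0}h_iz^i=\prod_a(1-\varepsilon_az)^{-1}.
\]
Here $h_0=1$ and $0\le h_i\le(\sum_a\varepsilon_a)^i\le10^{-i}$. Since $\omega$ is nondecreasing, $|\mathcal I^iP(x)|\le\omega(x)x^i/i!$. Therefore
\begin{equation}\label{uP}
|u(x)-P(x)|\le\omega(x)\,(e^{x/10}-1).
\end{equation}
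Set $q(x)=e^{-20M(x-1)}u(x)$. Then \eqref{uP} gives \eqref{q1}, because $e^{1/5}-1<1/4$. For $x>2$, \eqref{uP} and \eqref{phi} give $|q(x)|\le e^{-3Mx+Mx+x/10}$, which implies \eqref{q2}.

It remains to identify the coefficients. For large $s$ the Laplace transform of $u$ is that of $P$ multiplied by $\prod_a(1-\varepsilon_a/s)^{-1}$. It therefore equals
\[
\frac{\widetilde P(s)}{\prod_a(s-\varepsilon_a)},\qquad \widetilde P(s)=\sum_{i=0}^dp_{d-i}\,(d-i)!\,s^i .
\]
The denominator has $d+1$ simple roots, so partial fractions give $q(x)=\sum_ac_ae^{-\lambda_ax}$ with
\begin{equation}\label{ca}
c_a=\frac{e^{20M}\,\widetilde P(\varepsilon_a)}{\prod_{a'\ne a}(\varepsilon_a-\varepsilon_{a'})}.
\end{equation}
All roots of $P$ lie in $[0,2]$, so $|p_{d-i}|\le p_d\binom di2^i$, where $p_d=2^{M-1}$. Hence
\[
\Big|\frac{\widetilde P(s)}{p_d\,d!}-1\Big|\le e^{2s}-1<1\qquad(0\le s\le1/10).
\]
The numerators in \eqref{ca} are thus positive, while the denominators alternate in sign. Finally, $|c_a|\le e^{20M}2^Md!\,A^d=e^{O(M\log M)}$.
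\end{proof}

We now pass to logistic functions. By \eqref{series}, for $x>0$,
\begin{equation}\label{g}
g(x):=\sum_ac_a\,\sigma(-\lambda_ax)=\sum_{l\ge1}(-1)^{l-1}q(lx).
\end{equation}

\begin{lemma}\label{l:copies}
There is a finite set $X\subset[1/M,2]$ on which $g$ has at least $\frac1{50}M\log M$ sign changes and $|g|\ge e^{-M}$.
\end{lemma}

\begin{proof}
Fix an integer $l$ with $1\le l\le M^{1/3}$. Consider the points $x=y/l$, where
\[
y=1+\cos(\pi i/M),\qquad i\in\{0,\dots,M\},\qquad |y-1|\le\frac1{10l}.
\]
We show that at these points the $l$-th term dominates the series \eqref{g}. We have $C_M(y-1)=(-1)^i$. By \eqref{phi} and \eqref{q1},
\[
(-1)^iq(lx)\ge\tfrac34\,e^{-M/(5l^2)} .
\]
For $l'\ne l$ we have $|l'x-1|\ge x-|y-1|\ge0.8/l$. At most $3l$ indices $l'$ satisfy $l'x\le2$. By \eqref{phi} and \eqref{q1}, each of them other than $l$ contributes at most $\frac54e^{-3M/l^2}$ in absolute value. By \eqref{q2} and $Mx\ge1$, the indices with $l'x>2$ contribute at most $2e^{-2M}$ together. Since $M/l^2\ge M^{1/3}$, for large $M$ and uniformly in $l$,
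\[
4l\,e^{-3M/l^2}+2e^{-2M}\le\tfrac14\,e^{-M/(5l^2)} .
\]
It follows that $(-1)^{i+l-1}g(x)\ge\frac12e^{-M/5}\ge e^{-M}$.

Consecutive values of $y$ differ by at most $\pi/M$. We therefore obtain at least $M/(5\pi l)-2$ sign changes in the interval $|x-1/l|\le1/(10l^2)$. These intervals are disjoint and lie in $[1/M,2]$. Summation over $l$ gives at least
\[
\frac{M\log M}{15\pi}-2M^{1/3}\ge\frac{M\log M}{50}
\]
sign changes.
\end{proof}

The next step removes the negative coefficients. It rests on the identity
\begin{equation}\label{shift}
\sum_{l>a}(-1)^{l-1}e^{-l\lambda_ax}=(-1)^a\,e^{-\Lambda x}\,\sigma(-\lambda_ax).
\end{equation}
Thus deleting all exponentials of rate at most $\Lambda$ multiplies the $a$-th logistic function by $(-1)^a$ and by a positive factor that is the same for all $a$. Subtracting a suitable Taylor polynomial performs this deletion with a very small error.

\begin{lemma}\label{l:filter}
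There are a positive sum $G$ with $21M+1$ terms and an integer $r$, with $2\le r\le200M^{17}$, such that the Taylor remainder
\[
R(t)=G(t)-\sum_{i<r}G^{(i)}(0)\,\frac{t^i}{i!}
\]
has at least $\frac1{50}M\log M$ sign changes on $(0,\infty)$.
\end{lemma}

\begin{proof}
Put $D=8A^3$, $s=\Lambda A^2$ and $r=\Lambda D+2s$. Then $r\le10\Lambda A^3=200M^{17}$. Define
\[
G(t)=\sum_a|c_a|\,\sigma\big(\lambda_a(t-D)\big).
\]
Let $\Pi(\nu)$ be the probability that a Poisson variable of mean $\nu$ is at least $r$. For $\lambda,t>0$ the Taylor remainder of $e^{\lambda t}$ is exactly $e^{\lambda t}\Pi(\lambda t)$. The expansion \eqref{series} of each term of $G$ converges locally uniformly for $\operatorname{Re}t<D$, so it can be differentiated term by term at $0$. For $x\in[1/M,2]$ and $t=D-x$ we get
\begin{equation}\label{Rexact}
R(t)=\sum_a|c_a|\sum_{l\ge1}(-1)^{l-1}e^{-l\lambda_ax}\,\Pi(l\lambda_at).
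\end{equation}

If $l\le a$, then $l\lambda_at\le\Lambda D\le r-s$. If $l>a$, then
\[
l\lambda_at\ge\Lambda(D-2)\Big(1+\frac1{2A}\Big)\ge\Lambda(D+3A^2)=r+s .
\]
By Chernoff's bound, a Poisson variable of mean $\nu$ deviates from $\nu$ by at least $s$ in a given direction with probability at most $\exp(-s^2/(2(\nu+s)))$. Since $r+2s\le12\Lambda A^3$, this gives
\[
\Pi(r-s)\le e^{-\Lambda A/24},\qquad 1-\Pi(r+s)\le e^{-\Lambda A/24}.
\]
The function $\Pi$ is increasing. Each factor $\Pi(l\lambda_at)$ in \eqref{Rexact} therefore differs from the indicator of $l>a$ by at most $e^{-\Lambda A/24}$. Moreover $\sum_{l\ge1}e^{-l\lambda_ax}\le1$, because $\lambda_ax\ge10$.

The signs of $c_a$ alternate, so $(-1)^a|c_a|=\eta c_a$ with one sign $\eta=\pm1$ for all $a$. From \eqref{shift} we obtain
\[
\big|R(D-x)-\eta\,e^{-\Lambda x}g(x)\big|\le e^{-\Lambda A/24}\sum_a|c_a|\le e^{-\Lambda A/24+O(M\log M)} .
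\]
For large $M$ the right-hand side is smaller than $e^{-2\Lambda-M}$. By Lemma \ref{l:copies}, $R(D-x)$ has the sign of $\eta g(x)$ at every $x\in X$.
\end{proof}

The last lemma supplies the classes that subtract the Taylor polynomial.

\begin{lemma}\label{l:jet}
For every $r\ge2$ there is a constant $C$ with the following property. For every polynomial $Q$ of degree less than $r$ with sufficiently small coefficients, there are a positive sum $B$ with at most $2r$ terms and a constant $c$ such that
\[
|B(t)+Q(t)-t-c|\le C|t|^r\qquad\text{for all real }t .
\]
\end{lemma}

\begin{proof}
Consider the vectors $v(z)=(\sigma'(-z),\dots,\sigma^{(r-1)}(-z))\in\mathbb R^{r-1}$. They span $\mathbb R^{r-1}$, because $\sigma^{(i)}$ is a polynomial in $\sigma$ of degree exactly $i+1$. They also satisfy
\[
\int_{\mathbb R}v(z)\,dz=e_1:=(1,0,\dots,0).
\]
The vector $e_1$ lies in the interior of the convex cone generated by the $v(z)$. Otherwise some nonzero linear form would be nonnegative on all $v(z)$ and nonpositive on $e_1$. By the integral identity it would vanish on all $v(z)$, which is impossible.

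Choose a basis $v(z_1),\dots,v(z_{r-1})$. For small $\theta>0$ the vector $e_1-\theta\sum_{j<r}v(z_j)$ is still in the cone. By Carath\'eodory's theorem it is a positive combination of at most $r-1$ vectors $v(z)$. Hence $e_1=\sum_jw_jv(z_j)$, with at most $2r-2$ positive weights and with a basis among the vectors used.

By changing the weights of the basis vectors slightly, we represent every vector close to $e_1$ with positive and uniformly bounded weights. Apply this to the vector of derivatives of $t-Q(t)$ at $0$ of orders $1,\dots,r-1$. Put $B(t)=\sum_jw_j\sigma(t-z_j)$ and $c=B(0)+Q(0)$. The claim follows from Taylor's formula, since $\sigma^{(r)}$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Put $M=\lfloor n^{1/18}\rfloor$ and $L=\lfloor n/(22M)\rfloor$, and take $G$, $R$ and $r$ from Lemma \ref{l:filter}. Constants below may depend on $n$, but not on the small parameter $\delta>0$.

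\emph{Rescaled copies.} Since $G$ is smooth and bounded,
\begin{equation}\label{Rbound}
|R(t)|\le C'\min(t^r,t^{r-1})\qquad(t>0).
\end{equation}
Consider the positive sum
\[
G_\delta(t)=\sum_{i=1}^L\delta^{\,i(r-1/2)}\,G(t/\delta^i).
\]
Its Taylor polynomial $Q$ of degree less than $r$ at $0$ has coefficients $O(\delta^{1/2})$. For small $\delta$, Lemma \ref{l:jet} gives $B$ and $c$ such that
\begin{equation}\label{V}
V(t):=B(t)+G_\delta(t)-t-c=\sum_{i=1}^L\delta^{\,i(r-1/2)}R(t/\delta^i)+O(|t|^r).
\end{equation}
Fix $j\in\{1,\dots,L\}$ and $\tau>0$. Substitute $t=\delta^j\tau$ in \eqref{V} and divide by $\delta^{\,j(r-1/2)}$. By \eqref{Rbound}, a term with $i\ne j$ becomes $O(\delta^{|i-j|/2})$. The error term becomes $O(\delta^{j/2})$. Therefore
\[
\delta^{-j(r-1/2)}\,V(\delta^j\tau)\to R(\tau)\qquad(\delta\to0).
\]
The sign changes found in Lemma \ref{l:filter} occur at finitely many points of a compact interval in $(0,\infty)$. For small $\delta$ the $L$ rescaled copies of this interval are disjoint. We fix $\delta$ so small that $V$ has at least
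\begin{equation}\label{count}
\frac{LM\log M}{50}=(1+o(1))\,\frac{n\log n}{19800}
\end{equation}
sign changes on a finite set $Y$.

The sum $B+G_\delta$ has at most $L(21M+1)+400M^{17}$ terms, which is at most $n-1$ for large $n$. By adding terms of very small weight we make their number exactly $n-1$ without changing the signs on $Y$.

\emph{Passage to a game.} After renaming the constants,
\[
V(t)=\sum_{j=1}^{n-1}w_j\tanh\big(b_j(t-t_j)\big)-t-c,\qquad w_j,b_j>0 .
\]
Choose $t_n$ smaller than all $t_j$ and all points of $Y$. Choose $w_n>0$ with $t_n+c+w_n>0$. Add to $V$ the term $w_n[\tanh(b_n(t-t_n))-1]$, with $b_n$ so large that the signs on $Y$ are unchanged. Put $S=\sum_{j=1}^nw_j$ and
\[
m=-\frac{t+c+w_n}{S},\qquad \rho_j=\frac{w_j}{S},\qquad \gamma_j=Sb_j,\qquad \theta_j=\frac{t_j+c+w_n}{S}>0 .
\]
The modified function equals $-S\,W(m)$, where
\begin{equation}\label{Wfinal}
W(m)=\sum_{j=1}^n\rho_j\tanh\big(\gamma_j(m+\theta_j)\big)-m .
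\end{equation}

A small perturbation makes the $\gamma_j$ distinct positive rationals, and likewise the $\theta_j$, while keeping the sign changes. Adding the same small rational $\xi$ to all $\theta_j$ replaces $W(m)$ by $W(m+\xi)+\xi$. All zeros lie in $(-1,1)$, and $W$ has finitely many critical values on $[-2,2]$. We can therefore choose $\xi$ so that all zeros are simple. Stable and unstable zeros then alternate, and the two extreme zeros are stable. By \eqref{count}, at least $n\log n/40000$ zeros are stable when $n$ is large.

It remains to write \eqref{Wfinal} in the form \eqref{W}. Let $K$ be a positive integer such that all $K/\theta_j$ and all $K\gamma_j$ are integers. The two forms of the game are
\begin{align*}
\text{(a)}\quad&k_j=K/\theta_j, &&J=H/K, &&\beta_j=\gamma_j\theta_j/H;\\
\text{(b)}\quad&k_j=K\gamma_j, &&J=1/(\beta K), &&H_j=\gamma_j\theta_j/\beta .
\end{align*}
In both cases the degrees are distinct, and we take $\pi_j\propto\rho_j/k_j$.
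\end{proof}

\begin{corollary}
There are mixtures of $n$ logistic densities on the line, with different locations and scales, that have $\Omega(n\log n)$ modes.
\end{corollary}

\begin{proof}
For $W$ in \eqref{Wfinal}, the function $W'+1$ is a positive multiple of such a mixture. We have $W'<0$ at the stable zeros and $W'>0$ at the zeros between them. Hence there is a mode between any two consecutive stable zeros.
\end{proof}

Neither part of Theorem \ref{t:main} holds for the reduced Ising game with Gumbel noise. With a common bias, $W'$ is a strictly decreasing function of $|H+Jm|$, so there are at most three equilibria. With a common noise scale, $W'$ is a rational function of $e^{2\beta Jm}$ whose numerator has degree at most $2n$, so there are at most $2n+1$.

\section{Dynamics}\label{s:dyn}

In the dynamic game each agent revises its strategy at rate one. An agent of class $j$ chooses a new strategy with mean $T(\beta_j(H_j+Jk_jm))$, where $m$ is now the current degree-weighted average of the strategies. We fix the parameters and let $N\to\infty$, with class shares tending to $\pi_j$. A standard drift estimate shows that all the stable equilibria counted above are long-lived.

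\begin{proposition}
Let the noise be regular and let $m^*$ be a stable equilibrium. For every sufficiently small $\varepsilon>0$ there is $\alpha>0$ such that, for large $N$ and every initial state with $|m(0)-m^*|\le\varepsilon$,
\[
{\rm Prob}\Big[\sup_{t'\le t}|m(t')-m^*|>2\varepsilon\Big]\le2(1+3Nt)\,e^{-\alpha\varepsilon N}\qquad(t\ge0).
\]
\end{proposition}

\begin{proof}
The drift of $m$ is $W_N(m)$, the function \eqref{W} with the actual class shares. We have $W_N\to W$ uniformly and $|W_N|\le2$ on $[-1,1]$. Jumps of $m$ occur at total rate at most $N$ and have size at most $C/N$, for a constant $C\ge1$. By stability there is $\kappa>0$ such that $W_N\le-\kappa$ on $[m^*+\varepsilon,m^*+2\varepsilon]$ for large $N$.

Take $0<\alpha\le\min(1/C,\kappa/C^2)$ and $f=e^{\alpha N(m-m^*-\varepsilon)}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the generator $\mathcal L$ satisfies
\[
\mathcal Lf\le N\big(\alpha W_N(m)+\alpha^2C^2\big)f .
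\]
The right-hand side is nonpositive on $[m^*+\varepsilon,m^*+2\varepsilon]$ and at most $3N$ for $m\le m^*+\varepsilon$. Stop the process at time $t$, or earlier if $m$ exceeds $m^*+2\varepsilon$. Dynkin's formula bounds the expectation of the stopped $f$ by $1+3Nt$. The probability of exceeding $m^*+2\varepsilon$ by time $t$ is thus at most $(1+3Nt)e^{-\alpha\varepsilon N}$. The lower boundary is treated in the same way.
\end{proof}

\section{Conclusions}\label{s:concl}

For the Ising game on annealed graphs with $n$ degree classes we have shown the following.
\begin{itemize}
\item With a common bias and noise scale, every odd number of equilibria up to $2n+1$ occurs for each regular noise.
\item For Gaussian and Cauchy noise, $2n+1$ is the exact maximum, even when biases and noise scales depend on the degree.
\item For Gumbel noise, dependence of either the bias or the noise scale on the degree allows $\Omega(n\log n)$ stable equilibria. Each of them has a lifetime exponential in the number of agents. The form of the noise thus changes the order of growth of the number of equilibria.
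\end{itemize}

Theorem \ref{t:main} is asymptotic and its constants have not been optimised. It uses widely different degrees or noise scales, and it gives more than $2n+1$ equilibria only for extremely large $n$. It does not contradict the bound stated in \cite{BHM}, where both the bias and the noise scale are common. We do not know whether $n\log n$ is the true order for Gumbel noise; Khovanskii's theory \cite{Kh} gives the upper bound $2^{O(n^2)}$.

\end{document}
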